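# Optimal Coresets for the Nearest-Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-coreset for the nearest-neighbor rule is a subset of a labeled training set that assigns every query the label of one of its $\varepsilon$-approximate nearest-neighbors in the full set. For training sets with $\kappa$ nearest-enemy points and margin $\gamma$, Flores-Velazco and Mount obtained coresets of size $O(\kappa\log\frac1\gamma\,(1/\varepsilon)^{\mathrm{ddim}+1})$ in doubling spaces, and stated a bound with exponent $d-1$ in $\mathbb R^d$.

This paper determines the worst-case size in both settings, up to constant factors. In doubling spaces the optimal exponent of $1/\varepsilon$ is $\mathrm{ddim}$, and in $\mathbb R^d$ it is $(d-1)/2$. More generally, we find the optimal exponent for training sets of any intrinsic dimension $D$ in $\mathbb R^d$, with queries anywhere in $\mathbb R^d$. It is always smaller than $D$, and equals $D(1-2^{-(d-1)/D})$ when $D$ is an integer dividing $d-1$. Coresets of these sizes can be computed in subquadratic time.

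## 1 Introduction

A *training set* $P$ is a set of $n$ labeled points in a metric space $(\mathcal X,\mathsf d)$. The *nearest-neighbor rule* gives a query $q\in\mathcal X$ the label of the closest training point. Its cost grows with $n$, which has led to a long line of work on *condensation*: replacing $P$ by a small subset that classifies in nearly the same way [12, 13].

Classical condensation protects only the labels of the training points. Flores-Velazco and Mount [10] introduced coresets for the nearest-neighbor rule, whose guarantee covers every query, and showed that their size can be bounded independently of $n$. This paper settles how large such coresets must be.

**Preliminaries.** We assume that the points of $P$ are distinct, that there are at least two classes, and that $0<\varepsilon\le1$. A point $p\in P$ is an *$\varepsilon$-approximate nearest-neighbor* ($\varepsilon$-ANN) of $q$ if $\mathsf d(q,p)\le(1+\varepsilon)\,\mathsf d(q,P)$. A nonempty $R\subseteq P$ is an *$\varepsilon$-coreset* if, for all $q\in\mathcal X$, every nearest-neighbor of $q$ in $R$ has the label of some $\varepsilon$-ANN of $q$ in $P$. In particular, $R$ must give each training point its own label.

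Points with different labels are *enemies*. For each $p\in P$ fix a nearest enemy, and write $\mathsf d_{\rm ne}(p)$ for the distance to it. Let $\kappa$ be the number of distinct points chosen in this way. With $P$ scaled to diameter 1, the *margin* is $\gamma=\min_p\mathsf d_{\rm ne}(p)$. Logarithms are binary, and $t_+=\max(t,0)$.

For a real $D>0$, a set has *(intrinsic) dimension $D$* with constant $K$ if, for all $0<\rho\le r$, each of its $\rho$-separated subsets of diameter at most $r$ has at most $K(r/\rho)^D$ points. This is Assouad's condition. Subsets of $\mathbb R^d$ satisfy it with $D=d$. If every ball of $\mathcal X$ is covered by $\lambda$ balls of half the radius, repeated halving shows that its subsets satisfy it with $D=\mathrm{ddim}(\mathcal X)=\log\lambda$ and $K=4^D$.

Hidden constants depend only on $K$, $D$ and $d$. Arithmetic operations and distance evaluations take unit time.

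**Related Work.** Condensation goes back to Hart [13]. Gottlieb, Kontorovich and Nisnevitch [12] gave size bounds for it in doubling spaces. Preserving the Euclidean decision boundary exactly [9] may require all $n$ points.

The closest work is [10]. Its main theorem gives an $\varepsilon$-coreset of size $O(\kappa\log\frac1\gamma\,(1/\varepsilon)^{\mathrm{ddim}(\mathcal X)+1})$ in subquadratic time, using an algorithm called $\alpha$-RSS. The same paper states the exponent $d-1$ for $\mathbb R^d$. We know of no later improvement and no matching lower bound. Its authors subsequently gave a boundary-sensitive data structure for classification [11], which is a subdivision of space rather than a subset of $P$.

The exponent $(d-1)/2$ is familiar from convex approximation [6, 8] and $\varepsilon$-kernels [1]. Arya and Malamatos [4] showed that $O(\varepsilon^{-(d-1)/2})$ representatives suffice for each cell of an approximate Voronoi diagram. For $D\ge d-1$, our Euclidean size bound can also be obtained by combining these tools with [10]. Known refinements of convex approximation are sensitive to area or volume [3, 5], whereas we need one that is sensitive to intrinsic dimension. Our proof borrows the idea of pairing a local convex region with its polar from [2, 3], and combines it with Minty's parametrization of monotone sets [15].

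**Contributions.** The dependence on $\kappa$ and $\gamma$ is captured by

$$\Phi=\kappa'\Big(1+\log\frac1{\kappa'\gamma^D}\Big),\qquad \kappa'=\min(\kappa,\gamma^{-D}).$$

Note that $\Phi=O(\kappa\log\frac2\gamma)$. For the dependence on $\varepsilon$, write $D=D_0+\theta$ with $D_0=\lfloor D\rfloor$. Set $y_a=1$ for integers $a\le0$, and define

$$2y_a=(1-\theta)\,y_{a-D_0}+\theta\,y_{a-D_0-1}\quad(a\ge1),\qquad e(D,d)=\sum_{a=1}^{d-1}y_a.\tag{1}$$

For $D<1$ this means $y_a=(D/(1+D))^a$ for $a\ge1$. In every case, induction shows that the sequence is positive and nonincreasing. For integer $D$,

$$e(D,d)=\sum_{a=1}^{d-1}2^{-\lceil a/D\rceil}.$$

**Theorem 1.** *Let $P$ be a training set of dimension $D$, with any number of classes.*

1. *In any metric space, an $\varepsilon$-coreset of size $O(\Phi\,\varepsilon^{-D})$ can be computed in $O(n\log n)$ time.*
2. *In Euclidean space $\mathbb R^d$, $d\ge2$, an $\varepsilon$-coreset of size $O(\Phi\,\varepsilon^{-e(D,d)})$ can be computed in $O\big(n\log n+n\min(n,\varepsilon^{-D})^{d/(d+1)}\big)$ time.*
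3. *Both sizes are optimal in the worst case, already for two classes, for all $\kappa\ge2$ and all sufficiently small $\gamma$ and $\varepsilon$. The first is optimal for spaces with $\mathrm{ddim}(\mathcal X)\le D=\log\lambda$, for every integer $\lambda\ge2$. The second is optimal for every $d\ge2$ and every real $0<D\le d$.*

These results compare with earlier work as follows.

- For $D\ge d-1$ we have $e(D,d)=(d-1)/2$, half the Euclidean exponent of [10].
- For $D<d-1$ the exponent is strictly below both $D$ and $(d-1)/2$, the values given by nets and by classical convex approximation. For example, it is $3/4$ for one-dimensional data in $\mathbb R^3$, and $3/2$ for two-dimensional data in $\mathbb R^5$.
- The lower bounds apply to all coresets, however they are built. They show that the factor $\log\frac1\gamma$ is necessary even in the plane.

Part 1 is a sharper analysis of a variant of $\alpha$-RSS. The main new results are parts 2 and 3.

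## 2 Coreset Characterization

The coresets of [10] keep a point within distance $O(\varepsilon\,\mathsf d_{\rm ne}(p))$ of every $p\in P$. This requirement alone can force $\Omega(\varepsilon^{-D})$ points. We replace it with a weaker sufficient condition.

### 2.1 Cluster-Based Condensation

For $\beta>1$, a *$\beta$-clustering* is a partition of $P$ into clusters $C$, each with a center $r\in C$ such that $\mathsf d(p,r)\le\mathsf d_{\rm ne}(r)/\beta$ for all $p\in C$. All points of a cluster therefore share a label.

A *local coreset* of $C$ is a subset $R_C\subseteq C$ that contains $r$ and satisfies

$$\mathsf d(q,R_C)\le(1+\varepsilon)\,\mathsf d(q,C)\quad\text{whenever}\quad\mathsf d(q,r)\ge\mathsf d_{\rm ne}(r)/2.$$

In Euclidean space, local coresets will come from approximating a maximum of affine functions. Put $k=d-1$ and $Q=[-1,1]^k$. Given a finite family $F$ of affine functions on $\mathbb R^k$, a subfamily $G$ is an *$\eta$-envelope* of $F$ if $\max G\ge\max F-\eta$ throughout $Q$.

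### 2.2 Guarantees on Classification Accuracy

**Lemma 2.** *Given a $\beta$-clustering and a local coreset of each cluster, the union $R$ of the local coresets is an $\varepsilon$-coreset.*

*Proof.* Let a nearest-neighbor of $q$ in $P$ lie in the cluster $C$ with center $r$.

If $\mathsf d(q,r)<\mathsf d_{\rm ne}(r)/2$, then $r\in R$ is strictly closer to $q$ than any enemy of $r$. So $q$ receives the label of $C$.

Otherwise $\mathsf d(q,R)\le(1+\varepsilon)\,\mathsf d(q,P)$, and every nearest-neighbor of $q$ in $R$ is itself an $\varepsilon$-ANN. ∎

Now let $\mathcal X=\mathbb R^d$ and $\beta=4\sqrt d$. Translate and scale a cluster so that $r=0$ and $\mathsf d_{\rm ne}(r)=\beta$. Then $C$ lies in the unit ball.

One facet of the cube $[-2,2]^d$ consists of the points $q'=(2x,2)$ with $x\in Q$. For $p=(\bar p,p_d)$ we have

$$|q'-p|^2=|q'|^2-4\ell_p(x),\qquad \ell_p(x)=\langle x,\bar p\rangle+p_d-|p|^2/4.\tag{2}$$

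Each of the other facets defines affine functions in the same way, after permuting and reflecting coordinates.

**Lemma 3.** *Let $C'\subseteq C$ contain a point within distance $\varepsilon/2$ of each point of $C$. For each of the $2d$ facets, take an $(\varepsilon/4)$-envelope of $\{\ell_p:p\in C'\}$. The points used by these envelopes, together with $r$, form a local coreset $R_C$.*

*Proof.* Let $|q|\ge\beta/2=2\sqrt d$. Then $q$ is outside the interior of the cube, and $\mathsf d(q,C)\ge1$. Let $p$ be a nearest-neighbor of $q$ in $C'$. The segment $qp$ meets a facet at a point $q'$, and $|q'-p|\ge1$.

By (2), some $p'\in R_C$ satisfies

$$|q'-p'|^2\le|q'-p|^2+\varepsilon\le(|q'-p|+\varepsilon/2)^2.$$

Hence $|q-p'|\le|q-p|+\varepsilon/2\le\mathsf d(q,C)+\varepsilon\le(1+\varepsilon)\,\mathsf d(q,C)$. ∎

## 3 Coreset Computation

### 3.1 Lower Bounds

Both constructions consist of $M$ gadgets, each spanning $\Theta(m)$ scales. We do not normalize their diameters, so the margin is the smallest distance between enemies divided by the diameter. The first lemma chooses $M$ and $m$.

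**Lemma 4.** *Let $c_0\ge2$ be a constant. Suppose that for all $M\ge1$ and $m\ge3$ there is a training set with the following properties:*

- *it has at most $c_0M$ nearest-enemy points, and only two if $M=1$;*
- *its margin is at least $M^{-1/D}c_0^{-m-1}$;*
- *each of its $\varepsilon$-coresets has $\Omega(MmN)$ points.*

*Then for all $\kappa\ge2$ and $\gamma\le c_0^{-4}$, one of these sets has at most $\kappa$ nearest-enemy points, has margin at least $\gamma$, and requires $\Omega(\Phi N)$ points.*

*Proof.* Let $c=\min(c_0^{-1},c_0^{-4D})$ and $M=\max(1,\lfloor c\kappa'\rfloor)$. Then $M=\Omega(\kappa')$ and $M\le\kappa'$, and there are at most $\kappa$ nearest-enemy points.

The number $T=1/(\gamma M^{1/D})$ is at least $c_0^4$. Take $m=\lfloor\log_{c_0}T\rfloor-1\ge3$. The margin is then at least $\gamma$, and $Mm=\Omega(M(1+\log T))=\Omega(\Phi)$. ∎

**Doubling spaces.** Here we can give each training point its own query.

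**Theorem 5.** *Let $\lambda\ge2$ be an integer and $D=\log\lambda$. For $\kappa\ge2$, $\varepsilon\le1/256$ and sufficiently small $\gamma$, there is a space with $\mathrm{ddim}(\mathcal X)\le D$ containing a two-class training set, with at most $\kappa$ nearest-enemy points and margin at least $\gamma$, whose $\varepsilon$-coresets all have $\Omega(\Phi\,\varepsilon^{-D})$ points.*

*Proof.* Let $T_h=\{1,\dots,\lambda\}^h$, where distinct strings whose longest common prefix has length $i$ are at distance $2^{-i}$. Take the largest $h$ with $2^{1-h}\ge256\varepsilon$, so that $|T_h|=\Omega(\varepsilon^{-D})$.

A gadget consists of a blue training point $o$ and blocks $W_1,\dots,W_{2m}$, where $W_j$ is a copy of $T_h$ scaled by $16^j/8$. Odd blocks consist of red training points. Even blocks belong to $\mathcal X\setminus P$. For even $j$, the *twin* of $y\in W_j$ is its copy in $W_{j-1}$.

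Let $G_j=\{o\}\cup W_1\cup\dots\cup W_j$. For $y\in W_j$ and $x\in G_{j-1}$, set

$$\mathsf d(x,y)=\begin{cases}(1-\varepsilon)16^j&\text{if $x$ is the twin of $y$,}\\16^j&\text{if }x=o,\\16^j+\varepsilon&\text{otherwise.}\end{cases}$$

Index $M$ gadgets by distinct strings of $T_{\lceil\log_\lambda M\rceil}$, scaled so that its minimum distance is $16^{2m+1}$. Points in different gadgets inherit the distance between their strings.

*Triangle inequality.* It suffices to consider a triangle that lies in $G_j$ and meets both $W_j$ and $G_{j-1}$. It has two long sides, and a third side of length at most $16^j/8$. We must check that the third side is at least the difference of the long ones.

If neither long side joins a point to its twin, the difference is at most $\varepsilon$, which is below every nonzero distance. Otherwise the difference is at most $2\varepsilon16^j$, and the third side has an endpoint in $W_{j-1}\cup W_j$. Such a point is at distance at least $2\varepsilon16^j$ from every other point.

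*Doubling dimension.* Split $\mathcal X$ recursively: by prefixes down to single gadgets, then each $G_j$ into $G_{j-1}$ and $W_j$, then each block by prefixes. Every split has at most $\lambda$ parts, and distances between parts are at least twice the diameter of any part.

Given a ball of radius $r$ with more than one point, take the smallest set of this hierarchy that contains it. The ball contains its center and a point of another part. So every part has diameter at most $r/2$, and $\lambda$ balls of radius $r/2$ cover the ball.

*Coreset size.* If a coreset $R$ missed a gadget, then $o$ and the red points of that gadget would have the same nearest-neighbors in $R$, which is impossible. So the nearest-neighbor of $o$ in $R$ lies in its gadget. It must be blue, and hence $o\in R$.

For a query $y$ in an even block, the twin is the only $\varepsilon$-ANN, and $o$ is strictly closer than every remaining training point. So the twin belongs to $R$. Thus $R=P$, and $|R|\ge Mm|T_h|$.

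The nearest enemy of each red point is the blue point of its gadget, so there are at most $2M$ nearest-enemy points. The margin is at least $M^{-1/D}256^{-m}$. Lemma 4 completes the proof. ∎

**Euclidean space.** We first need a large set of dimension $D$ in which every point lies well outside the convex hull of the others. We build it by restricting the binary digits of the coordinates.

**Lemma 6.** *Let $L\ge1$ be an integer, let $h\le d$, and let $w_1,\dots,w_h:[0,1]\to[0,1]$ be step functions with $\sum_aw_a\le D$. Let $B_a$ be the set of $j\in\{1,\dots,L\}$ for which $\lfloor L\int_0^{j/L}w_a\rfloor>\lfloor L\int_0^{(j-1)/L}w_a\rfloor$, and let*

$$S_a=\Big\{\sum_{j\in B}2^{-j}:B\subseteq B_a\Big\}.$$

*Then $|B_a|=\lfloor L\int_0^1w_a\rfloor$, and $S=\prod_aS_a$ has dimension $D$ with a constant depending only on $D$ and $d$.*

*Proof.* Since $w_a\le1$, the rounded integral increases by 0 or 1 at each step. This gives $|B_a|$.

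Any $t$ consecutive digit positions contain at most $Dt+h$ elements of the sets $B_a$ in total. So a half-open dyadic cube of side $2^{-i}$ has at most $2^{Dt+h}$ subcubes of side $2^{-i-t}$ that meet $S$. A subset of $S$ of diameter at most $r$ meets $O(1)$ dyadic cubes of side $\Theta(r)$. Subdividing these until their diameter is below $\rho$ gives the bound $O((r/\rho)^D)$. ∎

For the rest of this section, let $\Lambda=1000$ and $\mu=1/\Lambda$.

**Lemma 7.** *For each unit vector $\nu\in\mathbb R^d$ there is a nonempty set $A$ of dimension $D$, within distance $\mu$ of the origin, with $|A|=\Omega(\varepsilon^{-e(D,d)})$ and the following property. Each $p\in A$ has a unit vector $\nu_p$ with $|\nu_p-\nu|\le\mu$ and*

$$\langle p-p',\nu_p\rangle\ge13\varepsilon\quad\text{for all }p'\in A\setminus\{p\}.$$

*Proof.* After a rotation, $\nu=(0,\dots,0,1)$. Let $\tau=\mu/(2k)$, and take the largest integer $L$ with $\tau^22^{-L-2}\ge13\varepsilon$. If $L<1$, then $\varepsilon=\Omega(1)$ and $A=\{0\}$ suffices.

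Otherwise, for $1\le a\le k$ let

$$w_a=(1-\theta)\,\mathbf 1_{[1-y_{a-D_0},\,1-y_a)}+\theta\,\mathbf 1_{[1-y_{a-D_0-1},\,1-y_a)}.$$

A point lies in at most $D_0$ intervals of the first kind and at most $D_0+1$ of the second, so $\sum_aw_a\le D$. By (1), $\int w_a=y_a$.

Lemma 6 gives sets $S_a$ of size $N_a=2^{\lfloor Ly_a\rfloor}$, so $|S|=\Omega(\varepsilon^{-e(D,d)})$. Every element of $B_a$ is at most $\lceil L(1-y_a)\rceil=L-\lfloor Ly_a\rfloor$. Hence the gaps of $S_a$ are at least $2^{-L}N_a$.

List $S_a$ as $0=t_0<\dots<t_{N_a-1}$. Let $f_a$ be the piecewise linear function with $f_a(0)=0$ and slope $j/N_a$ on $[t_{j-1},t_j]$. Put $x_a(t_j)=(j+\frac12)/N_a$. For distinct $t,t'\in S_a$,

$$f_a(t')-f_a(t)-x_a(t)(t'-t)\ge\frac{|t'-t|}{2N_a}\ge2^{-L-1}.$$

For $s\in S$, let $f(s)=\sum_af_a(s_a)$ and $x(s)=(x_a(s_a))_{a\le k}$, and define

$$p(s)=(\tau s,\,-\tau^2f(s)),\qquad v(s)=(\tau x(s),\,1).$$

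Summing over coordinates gives $\langle p(s)-p(s'),v(s)\rangle\ge\tau^22^{-L-1}$ for $s'\ne s$. Also $|p(s)|\le\mu$ and $|v(s)-\nu|\le\mu/2$. So $A=p(S)$, with the vectors $v(s)/|v(s)|$, satisfies the stated inequalities. Since $f$ is $\sqrt k$-Lipschitz, the map $p$ is bi-Lipschitz, and $A$ has dimension $D$. ∎

A gadget has levels $P_0,\dots,P_{m-1}$, with even levels red and odd levels blue. Define

$$b_j=\big((-1)^j4,\,2,\,0,\dots,0\big),\qquad \nu^{(j)}=\big((-1)^{j+1}\tfrac45,\,\tfrac35,\,0,\dots,0\big),\qquad P_j=\Lambda^j(b_j+A_j).$$

For $j\ge2$, $A_j$ is the set of Lemma 7 for the direction $\nu^{(j)}$. For $j=0,1$, take $A_j=\{0\}$ with the vector $\nu^{(j)}$. Points of $P_j$ inherit their vectors from $A_j$, and their norms lie between $4\Lambda^j$ and $5\Lambda^j$.

**Lemma 8.** *Let $\varepsilon\le1/20$. Suppose a training set contains a gadget, and all its other points have norm at least $\Lambda^m$. Then:*

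1. *The nearest enemy of each gadget point is the single point of $P_0$ or of $P_1$.*
2. *Every $\varepsilon$-coreset $R$ that meets the gadget contains $P_2\cup\dots\cup P_{m-1}$.*

*Proof.* All queries used below have norm at most $6\Lambda^{m-1}$. They are closer to every gadget point than to any other training point, so we may ignore the other points.

For enemies $p\in P_j$ and $p'\in P_i$ we have $\langle b_j,b_i\rangle=-12$, and so $-\langle p,p'\rangle\in[11,13]\cdot\Lambda^{i+j}$. Thus both $|p'|^2$ and $-2\langle p,p'\rangle$ increase when $p'$ moves to a higher enemy level. This proves the first claim.

For the second claim, suppose the lowest level that meets $R$ is $P_j$ with $j\ge2$. Then the points of $P_0$ and $P_1$ both have their nearest-neighbors in $P_j$, so one of them is misclassified. Hence $R$ contains $P_0$ or $P_1$. It remains to show that $P_{j-1}\subseteq R$ implies $P_j\subseteq R$.

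Rescale by $\Lambda^{-j}$, fix $p\in P_j$, and let $q(t)=p+t\nu_p$ for $4\le t\le6$. This point is within $7\mu$ of $b_j+t\nu^{(j)}$, whose norm is $\sqrt{t^2-4t+20}$. In particular $|q(t)|<6$. The level $P_{j-1}$ lies within $5\mu$ of the origin. Therefore

$$\mathsf d(q(4),P_{j-1})>4.4\qquad\text{and}\qquad\mathsf d(q(6),P_{j-1})<6.$$

By continuity, some $q=q(t)$ has $\mathsf d(q,P_{j-1})=(1+2\varepsilon)t$, while $|q-p|=t$. We check that every point outside $P_{j-1}\cup\{p\}$ is farther than $(1+2\varepsilon)t$ from $q$.

- *Level $j$.* For $p'\ne p$, we have $|q-p'|\ge\langle q-p',\nu_p\rangle\ge t+13\varepsilon>(1+2\varepsilon)t$.
- *Higher levels.* These are at distance at least $4\Lambda-6$.
- *Levels below $j-1$.* Their squared distance from $q$ is at least $|q|^2-60\mu^2$. On the other hand, $\langle b_j+t\nu^{(j)},b_{j-1}\rangle=4.4t-12\ge5.6$. So each $p'\in P_{j-1}$ has $\langle q,p'\rangle\ge5\mu$, and its squared distance is at most $|q|^2-10\mu+25\mu^2$, which is smaller.

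Thus $p$ is the only $\varepsilon$-ANN of $q$. If $p\notin R$, the nearest-neighbors of $q$ in $R$ lie in $P_{j-1}$ and have the wrong label. Hence $p\in R$. ∎

**Theorem 9.** *Let $d\ge2$ and $0<D\le d$. For $\kappa\ge2$, $\varepsilon\le1/20$ and sufficiently small $\gamma$, there is a two-class training set in $\mathbb R^d$, with at most $\kappa$ nearest-enemy points and margin at least $\gamma$, whose $\varepsilon$-coresets all have $\Omega(\Phi\,\varepsilon^{-e(D,d)})$ points. It has dimension $D$, with a constant depending only on $D$ and $d$.*

*Proof.* Let $H=\Lambda^m$. Surround a gadget with a *fence* of $O(1)$ red points, forming a maximal $(H/10)$-separated subset of the sphere of radius $H$ about its origin.

Apply Lemma 6 with $h=d$ and $w_a=D/d$, take a subset, and scale. This gives a $4H$-separated set of $M$ points, of dimension $D$ and diameter $O(M^{1/D}H)$. Use each of these points as the origin of a fenced gadget.

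*Coreset size.* A query on one of the spheres is within $H/10$ of a red point, and at least $0.99H$ from every blue point. So a coreset $R$ must label it red.

Take a blue point of a gadget and its nearest-neighbor $r\in R$, which is blue. Every point of the segment between them also has $r$ as a nearest-neighbor. The segment therefore cannot cross the sphere, and $r$ belongs to the same gadget. By Lemma 8, $|R|=\Omega(Mm\,\varepsilon^{-e(D,d)})$.

*Dimension.* Let $Z\subseteq P$ be $\rho$-separated with diameter at most $r$, where $\rho\le r$. First suppose that $Z$ lies in one fenced gadget. The fence contributes $O(1)$ points. If $Z$ meets only one level, Lemma 7 applies. Otherwise the highest level $J$ that it meets has $\Lambda^J\le r$. Levels with $10\Lambda^j<\rho$ contribute at most one point together, and every other level contributes $O((\Lambda^j/\rho)^D)$. The geometric sum is $O((r/\rho)^D)$.

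Now suppose that $Z$ meets several fenced gadgets. Then $r\ge2H$, and their origins have diameter at most $2r$. If $\rho\le4H$, there are $O((r/H)^D)$ such gadgets, each contributing $O((H/\rho)^D)$ points. If $\rho>4H$, each contributes one point, and their origins are $\rho/2$-separated. In both cases $|Z|=O((r/\rho)^D)$.

Finally, Lemma 8 gives $O(M)$ nearest-enemy points, counting one more for each fence point. When $M=1$ we omit the fence, as $R$ necessarily meets the gadget, and there are exactly two. The margin is $\Omega(M^{-1/D}\Lambda^{-m})$, so Lemma 4 applies. ∎

Theorems 5 and 9 prove part 3 of Theorem 1.

### 3.2 An Algorithm for $\beta$-Clusterings

We use the data structure of Cole and Gottlieb [7]. For $n$ points of bounded doubling dimension, it supports insertions, deletions and factor-2 nearest-neighbor queries in $O(\log n)$ time each. All our queries are points of $P$, whose doubling dimension is bounded in terms of $K$ and $D$.

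The following algorithm is a variant of $\alpha$-RSS [10] that records which selected point covers each discarded one.

> **Algorithm 1.**
> 1. For every $p\in P$, compute a value $u(p)\in[\mathsf d_{\rm ne}(p),\,2\mathsf d_{\rm ne}(p)]$.
> 2. Scan $P$ in any order, making the first point a center. For each later point $p$, find a factor-2 nearest center $r$. If $\mathsf d(p,r)\le u(p)/(2\beta+2)$, assign $p$ to $r$. Otherwise make $p$ a center.

**Theorem 10.** *Algorithm 1 computes a $\beta$-clustering with $O(\Phi\beta^D)$ clusters in $O(n\log n)$ time.*

*Proof.* For step 1, insert all of $P$. Then, one class at a time, delete the class, query with each of its points, and reinsert it. Both steps use $O(n)$ operations, regardless of the number of classes.

If $p$ is assigned to $r$, then $\mathsf d_{\rm ne}(p)\ge(\beta+1)\,\mathsf d(p,r)$. So $p$ and $r$ share a label, and

$$\mathsf d_{\rm ne}(r)\ge\mathsf d_{\rm ne}(p)-\mathsf d(p,r)\ge\beta\,\mathsf d(p,r).$$

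If $p$ becomes a center, every earlier center is farther from it than $\mathsf d_{\rm ne}(p)/(4\beta+4)$. The centers with $\mathsf d_{\rm ne}\in(2^{-i-1},2^{-i}]$ are therefore $2^{-i}/(8\beta+8)$-separated. They lie in $\kappa$ balls of radius $2^{-i}$, and also in a set of diameter 1. So there are $O(\beta^D\min(\kappa,2^{iD}))$ of them.

Now sum $\min(\kappa,2^{iD})$ over $0\le i\le\log\frac1\gamma$. The terms with $2^{iD}\le\kappa'$ total $O(\kappa')$. There are at most $1+\frac1D\log\frac1{\kappa'\gamma^D}$ other terms, each at most $\kappa'$. The sum is $O(\Phi)$. ∎

**Size in doubling spaces.** Take $\beta=4/\varepsilon$. If $\mathsf d(q,r)\ge\mathsf d_{\rm ne}(r)/2$, then

$$\mathsf d(q,C)\ge(1-\varepsilon/2)\,\mathsf d(q,r)\ge\mathsf d(q,r)/(1+\varepsilon).$$

So each center alone is a local coreset. Lemma 2 and Theorem 10 give part 1 of Theorem 1.

### 3.3 An Algorithm for $\eta$-Envelopes

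Let $F$ be a finite family of affine functions on $\mathbb R^k$, let $f=\max F$, and let $0<\eta<1$. The following greedy algorithm does not need to know $D$.

> **Algorithm 2.** Start with $G=\emptyset$ and scan $F$ in any order. Add $\ell$ to $G$ if there is a *witness* $x\in Q$ with $\ell(x)=f(x)$ and $\ell(x)\ge\ell'(x)+\eta$ for all $\ell'$ currently in $G$.

The output is an $\eta$-envelope. Indeed, let $\ell$ attain the maximum at $x\in Q$. Either $\ell$ was added, or $x$ was not a witness, in which case some $\ell'\in G$ has $\ell'(x)>f(x)-\eta$.

**Theorem 11.** *Suppose that for every $0<\delta\le1$, the gradients of the functions in $F$ are covered by $O(\delta^{-D})$ balls of radius $\delta$. Then Algorithm 2 selects $O(\eta^{-e(D,d)})$ functions, where $d=k+1$.*

The proof associates a convex body with each selected function at each scale $\delta$. The bodies at one scale are disjoint. We then find $k+1$ fixed scales such that every selected function has a large body at one of them.

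Let $\ell_1,\dots,\ell_N$ be the selected functions, with gradients $s_j$ and witnesses $x_j$. The function $g_j=f-\ell_j$ is convex, nonnegative, and zero at $x_j$. By the selection rule,

$$g_i(x_j)+g_j(x_i)\ge\eta\qquad(i\ne j).\tag{3}$$

Define

$$U_j=\{x-x_j:x\in Q,\ g_j(x)\le\eta\},\qquad V_j=\{v:|\langle v,u\rangle|\le\eta\text{ for all }u\in U_j\}.$$

With $\mathbb B$ the unit ball of $\mathbb R^k$, the body of $\ell_j$ at scale $\delta$ is

$$Z_j(\delta)=x_j+s_j/\delta+\tfrac18\big(U_j+(\delta^{-1}V_j\cap\mathbb B)\big).$$

**Lemma 12.** *For each $0<\delta\le1$, the bodies $Z_j(\delta)$ are pairwise disjoint, and their total volume is $O(\delta^{-D})$.*

*Proof.* We first note that

$$|\langle v,x-x_i\rangle|\le\eta+g_i(x)\qquad(v\in V_i,\ x\in Q).\tag{4}$$

This is immediate if $g_i(x)\le\eta$. Otherwise, convexity puts $\frac{\eta}{g_i(x)}(x-x_i)$ in $U_i$, and (4) follows.

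Fix $i\ne j$. For $h\in\{i,j\}$, take any $u_h\in U_h$ and $v_h\in V_h$, and put $\hat x_h=x_h+u_h/8\in Q$ and $\hat s_h=s_h+v_h/8$. We claim that $\langle\hat x_i-\hat x_j,\hat s_i-\hat s_j\rangle>0$.

Let $A=(\ell_i-\ell_j)(\hat x_i)$ and $B=(\ell_j-\ell_i)(\hat x_j)$, so that $A+B=\langle\hat x_i-\hat x_j,s_i-s_j\rangle$. The affine function $\ell_i-\ell_j=g_j-g_i$ equals $g_j(x_i)$ at $x_i$, and is at least $-\eta$ at $x_i+u_i$. Hence $A\ge\frac78g_j(x_i)-\frac18\eta$. The symmetric bound for $B$, together with (3), gives $A+B\ge\frac58\eta$.

By convexity, $g_i(\hat x_j)=g_j(\hat x_j)+B\le\eta/8+B$. So (4) gives

$$|\langle v_i,\hat x_i-\hat x_j\rangle|\le|\langle v_i,u_i/8\rangle|+|\langle v_i,\hat x_j-x_i\rangle|\le\tfrac54\eta+B.$$

Likewise $|\langle v_j,\hat x_i-\hat x_j\rangle|\le\frac54\eta+A$. Therefore

$$\langle\hat x_i-\hat x_j,\hat s_i-\hat s_j\rangle\ge\tfrac78(A+B)-\tfrac5{16}\eta\ge\tfrac{15}{64}\eta>0.$$

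A common point of $Z_i(\delta)$ and $Z_j(\delta)$ could be written as $\hat x_i+\hat s_i/\delta=\hat x_j+\hat s_j/\delta$. The same inner product would then equal $-\delta|\hat x_i-\hat x_j|^2\le0$, a contradiction.

Finally, $Z_j(\delta)$ lies within distance $O(1)$ of $s_j/\delta$. So $O(\delta^{-D})$ balls of radius $O(1)$ cover all the bodies. ∎

**Lemma 13.** *For each $j$ there are $z_1,\dots,z_k\ge0$ such that, for all $Y\in[0,1]$,*

$$\operatorname{vol}Z_j(\eta^{1-Y})=\Omega\Big(\eta^{\sum_a\min(z_a,\,(Y-z_a)_+)}\Big).$$

*Proof.* The set $U_j$ is a convex body with nonempty interior. It contains the origin and has diameter at most $2\sqrt k$. By John's theorem, it contains an ellipsoid whose $k$-fold concentric enlargement contains it. Shrink this ellipsoid by a factor $\sqrt k$, center it at the origin, and call the result $E$.

The semi-axes of $E$ are at most 1, so we can write them as $\eta^{z_a}$ with $z_a\ge0$. The body $U_j$ contains a translate of $E$, and $U_j\subseteq U_j-U_j\subseteq2k^{3/2}E$.

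Let $c=1/(2k^{3/2})$. Along the $a$-th axis of $E$, the set $V_j$ contains a centered segment of half-length $c\,\eta^{1-z_a}$. For $\delta=\eta^{1-Y}$, the set $\delta^{-1}V_j\cap\mathbb B$ therefore contains one of half-length $c\,\eta^{(Y-z_a)_+}$.

The convex set $E+(\delta^{-1}V_j\cap\mathbb B)$ contains both of its summands. So it contains the cross-polytope with half-axes $c\,\eta^{\min(z_a,(Y-z_a)_+)}$, whose volume gives the bound. ∎

It remains to choose the scales. Put $Y_i=y_{i-D_0}\in(0,1]$ for $0\le i\le k$.

**Lemma 14.** *For all $z_1,\dots,z_k\ge0$, there is an $i\in\{0,\dots,k\}$ with*

$$D(1-Y_i)+\sum_{a=1}^k\min\big(z_a,(Y_i-z_a)_+\big)\le e(D,d).$$

*Moreover, $e(D,d)<D$.*

*Proof.* Let $\Gamma_i=\theta Y_i+\sum_{a=i-D_0+1}^iy_a$. Then $\Gamma_0=D$, and (1) gives $\Gamma_{i-1}-\Gamma_i=y_i$. In particular, $e(D,d)=D-\Gamma_k<D$.

Since $y$ is nonincreasing and equals 1 at nonpositive indices, $\sum_{a=1}^i(Y_i-y_a)_+=\sum_{a=i-D_0+1}^i(Y_i-y_a)$. Hence

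$$D(1-Y_i)+\sum_{a=1}^i(Y_i-y_a)_+=D-\Gamma_i=\sum_{a=1}^iy_a.\tag{5}$$

Sort so that $z_1\ge\dots\ge z_k$. Let $i\ge0$ be the least index with $\sum_{a=i+1}^kz_a\le\sum_{a=i+1}^ky_a$. It exists because $i=k$ qualifies. By minimality,

$$\sum_{a=j+1}^iz_a\ge\sum_{a=j+1}^iy_a\qquad\text{for all }0\le j\le i.$$

The indices $a\le i$ with $z_a<Y_i$ form a possibly empty range $j+1,\dots,i$. Therefore

$$\sum_{a=1}^i(Y_i-z_a)_+=\sum_{a=j+1}^i(Y_i-z_a)\le\sum_{a=j+1}^i(Y_i-y_a)\le\sum_{a=1}^i(Y_i-y_a)_+.$$

Bound the $a$-th minimum in the statement by $(Y_i-z_a)_+$ for $a\le i$, and by $z_a$ for $a>i$. By (5) and the choice of $i$, the total is at most $\sum_{a=1}^iy_a+\sum_{a=i+1}^ky_a=e(D,d)$. ∎

*Proof of Theorem 11.* Let $\delta_i=\eta^{1-Y_i}$. By Lemmas 13 and 14, each $j$ has an index $i$ with

$$\operatorname{vol}Z_j(\delta_i)=\Omega\big(\eta^{e(D,d)}\,\delta_i^{-D}\big).$$

By Lemma 12, only $O(\eta^{-e(D,d)})$ values of $j$ can share the same $i$. There are $k+1$ choices of $i$. ∎

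**Size in Euclidean space.** Take $\beta=4\sqrt d$, so that Theorem 10 gives $O(\Phi)$ clusters. The gradients in (2) are projections of a set of dimension $D$ in the unit ball, so they satisfy the hypothesis of Theorem 11. By Lemma 3, each cluster has a local coreset of size $O(\varepsilon^{-e(D,d)})$. Lemma 2 now gives the size bound in part 2 of Theorem 1.

### 3.4 Subquadratic Algorithm

To obtain the set $C'$ of Lemma 3, scan the normalized cluster, keeping its first point. Keep each later point whose factor-2 nearest kept point is farther than $\varepsilon/2$. Over all clusters this takes $O(n\log n)$ time. The set $C'$ is $\varepsilon/4$-separated, so its size is $n_C=O(\min(n,\varepsilon^{-D}))$.

The test in Algorithm 2 is a linear program in the $d$ variables $(x,t)$:

$$\text{minimize } t-\ell(x)\quad\text{subject to}\quad x\in Q,\quad t\ge\ell'(x)\ \ (\ell'\in F),\quad t\ge\ell'(x)+\eta\ \ (\ell'\in G).$$

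A witness exists exactly when the optimum is zero.

We use Matoušek's theorem on linear optimization queries [14]. In fixed dimension $d'\ge4$, and for any fixed $\xi>0$, a set of $N$ halfspaces can be preprocessed in $O(N^{1+\xi})$ time. A linear function can then be optimized over their intersection with $b$ additional halfspaces in $O\big((N^{1-1/\lfloor d'/2\rfloor}+b)\log^{O(1)}N\big)$ time.

Apply this with $d'=\max(d,4)$, padding with dummy variables if necessary. Rebuild the structure after every $\lceil\sqrt{n_C}\rceil$ selections, and pass the constraints added since the last rebuild as additional halfspaces. With $\xi=1/10$, one envelope costs

$$O\big(n_C^{3/2+\xi}+n_C^{2-1/d}\log^{O(1)}n_C\big)=O\big(n_C^{1+d/(d+1)}\big).$$

Each cluster needs $2d$ envelopes, and $\sum_Cn_C\le n$. The total time is therefore

$$O\big(n\log n+n\min(n,\varepsilon^{-D})^{d/(d+1)}\big).$$

This is $O(n\log n)$ for fixed $\varepsilon$, and $O(n^{2-1/(d+1)})$ for every $\varepsilon$. All three parts of Theorem 1 are now proved.

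## References

1. P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM* 51, 2004.
2. R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
3. S. Arya, G. D. da Fonseca, D. M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.
4. S. Arya, T. Malamatos. Linear-size approximate Voronoi diagrams. *SODA*, 2002.
5. S. Arya, D. M. Mount. Optimal volume-sensitive bounds for polytope approximation. arXiv:2303.09586.
6. E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.
7. R. Cole, L.-A. Gottlieb. Searching dynamic point sets in spaces with bounded doubling dimension. *STOC*, 2006.
8. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
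9. D. Eppstein. Finding relevant points for nearest-neighbor classification. arXiv:2110.06163.
10. A. Flores-Velazco, D. M. Mount. Coresets for the nearest-neighbor rule. *ESA*, 2020. arXiv:2002.06650.
11. A. Flores-Velazco, D. M. Mount. Boundary-sensitive approach for approximate nearest-neighbor classification. *ESA*, 2021.
12. L.-A. Gottlieb, A. Kontorovich, P. Nisnevitch. Near-optimal sample compression for nearest neighbors. arXiv:1404.3368.
13. P. E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory* 14, 1968.
14. J. Matoušek. Linear optimization queries. *J. Algorithms* 14, 1993. Preliminary version with O. Schwarzkopf, *SoCG*, 1992.
15. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
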